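# The Price of Aggregating from Validation Scores in Unsupervised Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much unlabeled target data is needed to aggregate $l$ models in unsupervised domain adaptation. The importance weighted aggregation (IWA) of Dinu et al. (2023) reads its $n$ labeled source examples only through one validation score per model, and takes its Gram matrix from $m$ unlabeled target examples. Its known error bound has a remainder of order $1/n+1/m$, with a problem-dependent constant. We determine what any method can guarantee from these data without conditions on the Gram matrix. For density ratios in $[b,B]$, the minimax regret against the optimal aggregation has order
$$\min\Big\{1,\ \frac{Bl}{n}+\frac{ln}{bm}\Big\},$$
and IWA followed by a projection attains it. Beyond a certain point, more labeled data therefore makes the best possible guarantee worse. We also show that the best guaranteed probability of a vanishing regret lies asymptotically between $\big(\frac{bm}{bm+n}\big)^{l}$ and $\big(\frac{bm}{bm+n}\big)^{l-1}$. The need for order $ln$ unlabeled examples persists for binary classifiers whose complete confusion matrices are reported.

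## 1 Introduction

In *unsupervised domain adaptation*, a predictor for a *target* distribution must be learned from unlabeled target examples and labeled examples of a different *source* distribution. Without target labels, hyper-parameters cannot be tuned by ordinary validation. One remedy is to train $l$ models with different hyper-parameters and to combine them linearly.

The IWA algorithm of Dinu et al. (2023) does this by solving a linear system. Its right-hand side lists an importance weighted *validation score* for each model, computed from $n$ source examples. Its matrix records how the models agree with each other on $m$ target examples. Dinu et al. prove that, for large $n$ and $m$, the excess target risk is at most twice that of the optimal aggregation, plus a term of order $1/n+1/m$.

However, the constant in this bound and the required sample sizes depend on the inverse Gram matrix of the models. Models from a hyper-parameter sweep are often nearly collinear, and Dinu et al. report that the inversion can be unstable. This raises a question about the information that IWA uses: *are the validation scores of the individual models, together with unlabeled data, enough to aggregate them?*

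In this work, we show that they are enough in the worst case only if $m$ is large compared with the *product* $ln$. A single source example of a kind absent from the target sample can alter the scores in a way that cannot be undone, and a larger source sample is more likely to contain one.

Our contributions are the following:

- We prove a target error bound for projected IWA with leading constant one and explicit constants. It holds for all sample sizes, output dimensions and Gram matrices.
- We prove a matching lower bound for every rule that uses the same data.
- We determine the optimal probability of successful aggregation, up to one unit in an exponent.
- We show that confusion matrices do not remove the obstacle, whereas discarding labeled examples reduces it.

## 2 Related Work

Importance weighting for regression and model selection under covariate shift goes back to Shimodaira (2000) and Sugiyama et al. (2007). Aggregation with source scores and a target Gram matrix was analyzed by Gizewski et al. (2022) for kernel regression, by Dinu et al. (2023) for vector-valued models, and by Holzleitner et al. (2026) for functional outputs. These works give upper bounds with problem-dependent constants.

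Without shift, two neighboring problems have the distribution-free rate $l/n$. In one, the population Gram matrix is known (Tsybakov, 2003). In the other, the Gram matrix of the labeled sample is known (Forster & Warmuth, 2002; Mourtada et al., 2021). In the latter case some nonlinearity, such as truncation, is necessary (Shamir, 2015). We borrow the leave-one-out treatment of truncation from Mourtada et al., and the use of rare inputs of large magnitude from Shamir.

Regression from marginal statistics and an independent unlabeled panel is also studied in genetics (Huang et al., 2018). The closest result to ours is that of Li et al. (2022). For well-conditioned Gaussian designs and $s$-sparse coefficients, they obtain the minimax rate $s\log l\,(1/n+1/m)$ at constant signal and noise levels. This rate decreases in $n$. In contrast, Benner et al. (2017) observed empirically that the panel must grow with the labeled study. To our knowledge, the distribution-free rate was not known.

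Balsubramani & Freund (2016) combine classifiers optimally on a fixed unlabeled set, assuming that bounds on their scores hold on that set. Our question concerns the transfer of scores from one sample to another. The robust variant of our algorithm interpolates between IWA and a potential of their type, which for probability vectors also underlies the sparsemax loss (Martins & Astudillo, 2016).

Our proofs use exchangeable pairs (Chatterjee, 2007) and the Cauchy–Binet averaging familiar from volume sampling (Dereziński & Warmuth, 2017). One construction uses the classical fact that zero-one matrices can be exponentially ill-conditioned (see Alon & Vũ, 1997).

## 3 Aggregation from Validation Scores

**Notation and Setup.** The label space $\mathcal Y$ is a closed convex subset of the unit ball of $\mathbb R^d$, and $\Pi$ is the Euclidean projection onto it. The models $f_1,\dots,f_l:\mathcal X\to\mathcal Y$ form the columns of a $d\times l$ matrix $F(x)$. We draw $(x_i,y_i)_{i\le n}$ from the source distribution $p$ and $(x'_j)_{j\le m}$ from the input marginal of the target distribution $q$, all independently.

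The target risk is $\mathcal R_q(f)=\mathbb E_q\|f(x)-y\|^2$, and $f_q$ is the regression function. The *optimal aggregation* $f^*=Fc^*$ minimizes $\mathcal R_q(Fc)$ over $c\in\mathbb R^l$. In particular, $\mathcal R_q(f^*)\le1$. The *regret* of $f$ is
$$\mathcal E(f)=\mathcal R_q(f)-\mathcal R_q(f^*).$$

**Main Assumptions.** We assume covariate shift, $dq(x,y)=\beta(x)\,dp(x,y)$, with $b\le\beta\le B$ and $0\le b\le1\le B$. The assumption of Dinu et al. is the case $b=0$. As in their theorem, the models are fixed and $\beta$ is exact. Our lower bounds use the non-degeneracy condition
$$l\ge2,\quad\text{and either}\quad b=B=1\quad\text{or}\quad b\le\tfrac12,\ B\ge2.\tag{1}$$

**Problem.** The validation scores and the target Gram matrix are
$$\tilde g=\frac1n\sum_{i=1}^n\beta(x_i)F(x_i)^\top y_i,\qquad \tilde G=\frac1m\sum_{j=1}^mF(x_j')^\top F(x_j').$$
A *score-based rule* knows the models, the function $\beta$ and $n$. It observes $\tilde g$ and the whole unlabeled target sample. It may randomize and may return any function $\hat f$, not necessarily an aggregation. We seek
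$$\mathfrak M=\inf_{\text{score-based rules}}\ \sup_{\text{instances}}\ \mathbb E\,\mathcal E(\hat f),$$
where an *instance* is any choice of spaces, models and distributions as above, with the given $l,b,B$.

**Approach.** For $\rho\in(0,1]$, let
$$\psi(u)=\|u\|^2-(1-\rho)\operatorname{dist}(u,\mathcal Y)^2=\rho\|u\|^2+(1-\rho)\max_{y\in\mathcal Y}\big(2\langle u,y\rangle-\|y\|^2\big).\tag{2}$$
The second form shows that $\psi-\rho\|\cdot\|^2$ is convex.

> **Algorithm 1: Projected IWA with parameter $\rho$.**
>
> **Input:** Models, scores $\tilde g$, target inputs $x'_1,\dots,x'_m$.
>
> **Step 1.** Compute the minimizer $\tilde c$ of $\frac1m\sum_j\psi(F(x'_j)c)-2\langle\tilde g,c\rangle$ over the range of $\tilde G$.
>
> **Step 2.** Return $\tilde f(x)=\Pi(F(x)\tilde c)$.

For $\rho=1$, Step 1 gives the IWA weights $\tilde c=\tilde G^+\tilde g$, where $+$ denotes the pseudo-inverse. If $\mathcal Y$ is the probability simplex, Step 2 does not change the predicted class.

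**Relation to Model Selection.** For one-hot models and labels, $\tilde g$ lists the importance weighted accuracies, and importance weighted validation selects its largest entry. Selection thus needs no further unlabeled data once the scores are known. Our results quantify what aggregation needs in addition.

## 4 Target Error Bounds for Score-Based Rules

Our main result identifies the minimax regret.

**Theorem 1.**

(a) *For every instance and all $n,m\ge1$, Algorithm 1 with $\rho=1$ satisfies*
$$\mathbb E\,\mathcal R_q(\tilde f)\le\mathcal R_q(f^*)+\frac{5Bl}{n}+\frac{30\,l}{m}+\frac{4\,ln}{bm}.$$

(b) *Under (1), up to universal constant factors,*
$$\mathfrak M\asymp\min\Big\{1,\frac{Bl}{n}+\frac{ln}{bm}\Big\}.$$
*The lower bound holds already for binary labels and $f^*=f_q$.*

Since $f^*=f_q$ in the hard instances, allowing a factor two in front of the approximation error does not help. The lower bound also covers every regularization of $\tilde G$, including the eigenvalue threshold used by Dinu et al.

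Without shift, the best labeled sample size has order $\sqrt m$. Guaranteeing a small regret $\varepsilon$ then requires $m\gtrsim l^2/\varepsilon^2$, whatever $n$ is. If the density ratio is only bounded from above ($b=0$, $B\ge2$), no choice of $n$ and $m$ gives a vanishing uniform guarantee. This is consistent with the theorem of Dinu et al., which concerns a fixed instance.

The transition at $bm\asymp ln$ has an explicit profile. Write
$$\pi_j=\Big(\frac{bm}{bm+n}\Big)^{j}.$$

**Theorem 2.** *Let $\varepsilon\in(0,1)$.*

(a) *There is $C_\varepsilon$, depending only on $\varepsilon$, with the following property. For $n\ge C_\varepsilon Bl$, every $m$ and every instance, Algorithm 1 with $\rho=\varepsilon^2/8$ satisfies*
$$\mathbb P\big(\mathcal E(\tilde f)\le\varepsilon\big)\ge\pi_l-\varepsilon.$$
*If $f^*$ takes values in $\mathcal Y$ almost surely, this also holds for $\rho=1$.*

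(b) *Under (1), every score-based rule satisfies*
$$\inf_{\text{instances}}\mathbb P\big(\mathcal E(\hat f)\le\varepsilon\big)\le\pi_{l-1}+e^{-n/(2l)}+\sqrt{2\varepsilon}.$$

Suppose that $l\to\infty$, $n/(Bl)\to\infty$ and $ln/(bm)\to\alpha$. Both $\pi_l$ and $\pi_{l-1}$ tend to $e^{-\alpha}$. Letting $\varepsilon\to0$ afterwards, the optimal success probability is exactly $e^{-\alpha}$.

The obstacle is not caused by real-valued outputs, or by reporting only one number per model.

**Theorem 3.** *Let $n\ge400$ and $l\ge4\log_2n$. There are $l$ classifiers with values in $\{-1,1\}$ on a finite set with the following property. For every rule that observes the target inputs and the $l$ source confusion matrices, some distribution $p=q$ with $f^*=f_q$ gives*
$$\mathbb E\,\mathcal E(\hat f)\ge c_0\min\{1,ln/m\}^2,$$
*where $c_0>0$ is universal.*

We outline the proofs, which are given in Appendices A and B. For the upper bounds, we measure the error of the scores using the Gram matrix of the *pooled* source and target inputs. Swapping a source example with a target example shows that the squared error has mean $O(Bl/n+l/m)$ for every distribution. It remains to compare the target Gram matrix with the pooled one. Each term in the Cauchy–Binet expansion of the pooled determinant involves at most $l$ examples. These avoid the source sample with probability at least about $\pi_l$.

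For the lower bounds, we plant $l-1$ types of inputs, each occurring at many magnitudes. Larger inputs reveal more digits of a hidden coefficient. If the largest input of some type falls into the source sample, an unrevealed digit enters the scores and masks the signal. This is avoided with probability about $\pi_{l-1}$.

## 5 Comparison of Aggregation Strategies

With access to the individual source examples, the term $ln/(bm)$ can be reduced or removed.

**Proposition 1.** *The following bounds hold for every instance, including $b=0$.*

(a) *Keep each source example independently with probability $\beta(x_i)/B$. Compute unweighted scores from the first $\lceil\sqrt m\rceil$ kept examples, or from all of them if there are fewer (with zero scores if there are none). Then Algorithm 1 with $\rho=1$ has expected regret at most $10Bl/n+48\,l/\sqrt m$.*

(b) *Replace $\tilde G$ by $\frac1n\sum_i\beta(x_i)F(x_i)^\top F(x_i)$ in $\tilde c=\tilde G^+\tilde g$. Then $\Pi(F\tilde c)$ has expected regret at most $8Bl/(n+1)$.*

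Part (b) is a direct extension of Theorem 1 of Mourtada et al. (2021), included for comparison. Without shift, the guarantees are as follows.

| Information available | Order of regret |
|---|---|
| Scores and population Gram matrix | $l/n$ |
| Scores and source Gram matrix | $l/n$ |
| Scores and $m$ target inputs | $l/n+ln/m$ |
| Subsampled scores and $m$ target inputs | $l/n+l/\sqrt m$ |

## 6 Conclusion and Future Work

Projected IWA makes minimax rate-optimal use of the data it reads. Taking the scores and the Gram matrix from different samples nevertheless has an unavoidable worst-case cost, which grows with the labeled sample. Our hard instances are ill-conditioned, and we have not tested how often the effect occurs in trained models. It remains open to close the gap between $\pi_l$ and $\pi_{l-1}$ for fixed $l$, and to find the exact rate for confusion matrices when $m\gg ln$.

## A Notation and Proofs of the Upper Bounds

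**Summary of Notation.**

- *Extended sample.* Fix $k\ge1$, $N=m+k$ and $V=\{m+1,\dots,N\}$. For the analysis, extend the target inputs to independent labeled examples $(x'_j,y'_j)_{j\le N}$ from $q$. Put $F_j=F(x'_j)$.
- *Gram matrices.* Let $S=\sum_{j\le N}F_j^\top F_j$ and $\bar S=S+\sum_{i\le n}F(x_i)^\top F(x_i)$. Let $\lambda$ be the largest number in $[0,1]$ with $S\succeq\lambda\bar S$.
- *Scores.* Let $v_i=F(x_i)^\top y_i$, $v_j'=F_j^\top y_j'$, $g'=\frac1N\sum_jv_j'$ and $\Delta=\tilde g-g'$. All lie in the range of $\bar S$. Put $\langle a,a'\rangle_*=Na^\top\bar S^+a'$ and $W=|\Delta|_*^2$.
- *Losses.* Let $\ell(u,y)=\psi(u)-2\langle u,y\rangle+\|y\|^2$. The averages of $\ell(F_jc,y_j')$ over $j\le N$ and over $j\in V$ are $\hat L(c)$ and $\hat L_V(c)$. We write $\|\cdot\|_V$ for the root mean square norm over $V$.
- *Conditioning.* The $\sigma$-field $\mathcal G$ is generated by the source sample and the unordered collection of the $N$ target examples. Given $\mathcal G$, the examples indexed by $V$ form a uniform $k$-subset.

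**Further useful observations.** We have $\ell(u,y)=\|u-y\|^2-(1-\rho)\|u-\Pi u\|^2$. For $y\in\mathcal Y$, the projection inequality $\|u-y\|^2\ge\|u-\Pi u\|^2+\|\Pi u-y\|^2$ gives
$$\max\{\|\Pi u-y\|^2,\ \rho\|u-y\|^2\}\le\ell(u,y)\le\|u-y\|^2.\tag{3}$$
Since $\frac12\nabla\psi(u)=\rho u+(1-\rho)\Pi u$,
$$\tfrac12\|\nabla\psi(u)\|\le1+\rho\|u-y\|\le1+\sqrt{\ell(u,y)}.\tag{4}$$
If $A^\top A\preceq\bar S$, then $A\bar S^+A^\top\preceq I$. Hence $|g'|_*\le1$ and $|v_i|_*^2\le N$, so $W$ is bounded. Finally, we use the standard estimate
$$\mathbb E\frac1{M+1}\le\frac1{(t+1)a}\qquad\text{for }M\sim\operatorname{Bin}(t,a).\tag{5}$$

**Lemma 1.** $\mathbb EW\le5l(B/n+1/N)$.

*Proof.* Write $\mathbb E_i[\,\cdot\,]=\mathbb E[\beta(x_i)\,\cdot\,]$. Under $\mathbb E_i$, source example $i$ and the $N$ target examples are independent with law $q$. Permuting them does not change $\bar S$.

We have $|v_j'|_*^2\le N\operatorname{tr}(F_j\bar S^+F_j^\top)$, and likewise for $v_i$. Over all pooled examples these traces sum to at most $l$. By exchangeability,
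$$\mathbb E_i|v_i|_*^2=\mathbb E_i|v_j'|_*^2\le l.$$
Swapping source example $i$ with target example $j$ reverses the sign of $v_i-v_j'$. It also changes $\Delta$ to $\Delta-\delta_{ij}$, where
$$\delta_{ij}=\frac{\beta(x_i)v_i-\beta(x_j')v_j'}n+\frac{v_i-v_j'}N.$$
With $a=B/n+1/N$, it follows that
$$\mathbb E_i\langle v_i-v_j',\Delta\rangle_*=\tfrac12\mathbb E_i\langle v_i-v_j',\delta_{ij}\rangle_*\le\tfrac a2\,\mathbb E_i\big(|v_i|_*+|v_j'|_*\big)^2\le2la.$$
Let $\bar\beta=\frac1n\sum_i\beta(x_i)$, so that $\mathbb E(\bar\beta-1)^2\le B/n$. We have
$$\Delta=\frac1{nN}\sum_{i,j}\beta(x_i)(v_i-v_j')+(\bar\beta-1)g'.$$
Take the inner product with $\Delta$, and use $(\bar\beta-1)\langle g',\Delta\rangle_*\le\frac12(\bar\beta-1)^2+\frac12W$. This gives $\mathbb EW\le2la+\frac B{2n}+\frac12\mathbb EW$, which proves the claim. ∎

**Lemma 2.** *If $b>0$, then*
$$\mathbb E\lambda\ge1-\frac{ln}{bm}\qquad\text{and}\qquad\mathbb E\lambda\ge\pi_l-4\sqrt{\frac l{bm}}.$$

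*Proof.* Since $\beta\ge b$, we can write $q=bp+(1-b)p'$ for a probability measure $p'$. Generate the target examples from this mixture, and let $M\sim\operatorname{Bin}(N,b)$ count those drawn from $p$. Condition on $M$, on the examples drawn from $p'$, and on the unordered collection of all $M+n$ examples drawn from $p$. Then $\bar S$ is fixed, and the source sample is a uniform $n$-subset of that collection.

If $\bar S=0$, then $\lambda=1$. Otherwise, restrict to the range of $\bar S$ and choose coordinates in which $\bar S=I$. Then $0\preceq S\preceq I$, so $\lambda=\lambda_{\min}(S)\ge\det S$.

Stack the rows of all pooled matrices $F(x)$. By Cauchy–Binet, the squared maximal minors sum to $\det\bar S=1$. Those which use no source row sum to $\det S$. Each minor involves at most $l$ examples. The conditional probability that it uses no source row is therefore at least each of
$$1-\frac{ln}{M+n}\qquad\text{and}\qquad\chi\big((M-l)_+\big),\quad\text{where }\chi(t)=\Big(\frac t{t+n}\Big)^l.$$
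The first expression is a union bound, and the second follows by sampling without replacement. Both are thus lower bounds on the conditional mean of $\lambda$. With (5), the first proves the first claim.

For the second claim we may assume $l\le bN$. With $\theta=n/(t+n)$, we have $0\le t\chi'(t)=l\theta(1-\theta)^l\le1$. Hence
$$\chi(t)\ge\chi(bN)-\frac{2|t-bN|}{bN}$$
for $t\ge bN/2$, and the inequality is trivial for smaller $t$. Now use $\mathbb E|(M-l)_+-bN|\le l+\sqrt{bN}$ and $\chi(bN)\ge\pi_l$. ∎

We next compare Algorithm 1 with a symmetric function of all $N$ target examples. For $t\in\{m,N\}$, let
$$\Phi_t(c)=\sum_{j\le t}\psi(F_jc)-2m\langle\tilde g,c\rangle.$$
The vector $\tilde c$ minimizes $\Phi_m$ over the range of $\tilde G$. Let $\bar c$ minimize $\Phi_N$ over the range of $S$, and put
$$\xi=\frac{W+k/N}{\rho\lambda}\in(0,\infty],\qquad h=\sum_{j\in V}\operatorname{tr}(F_jS^+F_j^\top).$$
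Both $\bar c$ and $\xi$ are $\mathcal G$-measurable, and $\mathbb E[h\mid\mathcal G]\le kl/N$.

**Lemma 3.** *For all $c\in\mathbb R^l$,*
$$\hat L(\bar c)\le\hat L(c)+\xi.\tag{6}$$
*Moreover,*
$$\|\tilde f-y'\|_V^2\le\|\Pi(F\bar c)-y'\|_V^2+\frac8\rho\min\{h,1\}\Big(1+\sqrt{\hat L_V(\bar c)}\Big).\tag{7}$$

*Proof.* For (6), assume $\lambda>0$. Then $S$ and $\bar S$ have the same range, which contains $\tilde g$. Thus $\bar c$ minimizes $\Phi_N$ over all of $\mathbb R^l$. Up to an additive constant,
$$\frac{\Phi_N(c)}N=\hat L(c)-2\langle\Delta',c\rangle,\qquad\Delta'=\frac mN\Delta-\frac kNg'.$$
By convexity, $|\Delta'|_*^2\le W+k/N$. For $e=\bar c-c$, the strong convexity in (2) gives
$$\hat L(\bar c)-\hat L(c)\le2\langle\Delta',e\rangle-\frac{\rho\lambda}Ne^\top\bar Se\le\frac{|\Delta'|_*^2}{\rho\lambda}\le\xi.$$

The left side of (7) is at most $4$, so we may assume $h\le\frac12$. Since $\sum_{j\in V}F_j^\top F_j\preceq hS$, we have $S/2\preceq m\tilde G\preceq S$. Hence $\tilde c$ and $\bar c$ are minimizers over the same subspace.

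Let $e=\bar c-\tilde c$. Strong convexity, the two first-order conditions and (4) give
$$\begin{aligned}\rho\,e^\top Se&\le\langle\nabla\Phi_m(\bar c)-\nabla\Phi_m(\tilde c),e\rangle\\&=-\sum_{j\in V}\langle\nabla\psi(F_j\bar c),F_je\rangle\le2k\Big(1+\sqrt{\hat L_V(\bar c)}\Big)\|Fe\|_V.\end{aligned}$$
Also, $k\|Fe\|_V^2\le h\,e^\top Se$. Therefore $\|Fe\|_V\le\frac{2h}\rho\big(1+\sqrt{\hat L_V(\bar c)}\big)$. This proves (7), since $\Pi$ is $1$-Lipschitz and $t\mapsto t^2$ is $4$-Lipschitz on $[0,2]$. ∎

**Proof of Theorem 1(a).** Assume $b>0$ and take $k=\rho=1$. Then
$$\|\tilde f-y'\|_V^2\le\min\{4,\ \hat L_V(\bar c)+24h\}.$$
This is trivial if $\hat L_V(\bar c)>4$, and follows from (3) and (7) otherwise. Conditioning on $\mathcal G$ and applying (6), we obtain
$$\mathbb E\big[\|\tilde f-y'\|_V^2\mid\mathcal G\big]\le\hat L(c^*)+\min\{4,\xi\}+24l/N.$$
The left side has expectation $\mathbb E\mathcal R_q(\tilde f)$, and $\mathbb E\hat L(c^*)=\mathcal R_q(f^*)$. A minimum is at most any convex combination, so
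$$\min\{4,\xi\}\le4(1-\lambda)+W+1/N.$$
This also holds when $\lambda=0$. Lemmas 1 and 2 complete the proof. ∎

**Proof of Theorem 2(a).** If $bm\le\varepsilon n$, then $\pi_l\le\varepsilon$ and there is nothing to prove. Otherwise, $Bl/n\le1/C_\varepsilon$ and $l/(bm)\le1/(\varepsilon C_\varepsilon)$.

Fix $\tau=\varepsilon^2/8$ and $k=\lceil256/\varepsilon^4\rceil$. We write $o(1)$ for terms that vanish as $C_\varepsilon\to\infty$, uniformly in everything except $\varepsilon$.

Let $A=\{\xi\le\tau\}\in\mathcal G$. Since $\lambda\le\mathbf 1_A+(W+k/N)/(\rho\tau)$, Lemmas 1 and 2 give
$$\mathbb P(A)\ge\pi_l-o(1).$$
On $A$, (6) gives $\hat L(\bar c)\le\hat L(0)+\tau\le2$. We pass from $\mathcal R_q(\tilde f)$ to $\mathcal R_q(f^*)$ in four steps.

1. The examples in $V$ are independent of $\tilde f$, and its losses lie in $[0,4]$. Replacing $\mathcal R_q(\tilde f)$ by $\|\tilde f-y'\|_V^2$ has mean absolute error at most $2/\sqrt k$.

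2. Apply (7). By Cauchy–Schwarz, its last term, multiplied by $\mathbf 1_A$, has expectation at most $\frac8\rho(1+\sqrt2)\sqrt{kl/N}=o(1)$.

3. Given $\mathcal G$, replace $\|\Pi(F\bar c)-y'\|_V^2$ by the average over all $N$ examples. By sampling without replacement, the mean absolute error is at most $2/\sqrt k$. By (3) and (6), this average is at most $\hat L(c^*)+\tau$ on $A$.

4. Write $\ell=\ell_0+\rho\operatorname{dist}(u,\mathcal Y)^2$, where $\ell_0=\|u-y\|^2-\|u-\Pi u\|^2$. Factoring this difference gives $0\le\ell_0\le4\|u-y\|$. At $u=f^*(x)$, the variable $\ell_0$ thus has mean at most $\mathcal R_q(f^*)$ and variance at most $16$. Its average has mean absolute deviation at most $4/\sqrt N=o(1)$. The remaining term is nonnegative. Its mean is at most $\tau$ if $\rho=\tau$, and it vanishes if $f^*$ is $\mathcal Y$-valued.

Together, these steps give
$$\mathbb E\big[\mathbf 1_A\,\mathcal E(\tilde f)_+\big]\le4/\sqrt k+2\tau+o(1)\le\varepsilon^2/2+o(1).$$
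By Markov's inequality, $\mathbb P(\mathcal E(\tilde f)\le\varepsilon)\ge\pi_l-\varepsilon/2-o(1)$. Choose $C_\varepsilon$ large enough. ∎

**Proof of Proposition 1.** (a) Given their number $n'$, the retained examples are independent with law $q$. Theorem 1(a) with $b=B=1$ bounds the conditional expected regret by
$$\frac{10l}{n'+1}+\frac{30l}m+\frac{8l}{\sqrt m}.$$
This bound is trivial for $n'=0$. By (5), $\mathbb E\frac1{n'+1}\le B/n+1/\sqrt m$, and the claim follows.

(b) Take $n+1$ source examples. Put $\beta_i=\beta(x_i)$, $T=\sum_i\beta_iF(x_i)^\top F(x_i)$ and $H_i=\beta_iF(x_i)T^+F(x_i)^\top$. The traces $h_i=\operatorname{tr}H_i$ sum to at most $l$.

Let $r_i$ be the residual at example $i$ of the weighted least squares fit to all examples. Let $r_i^-$ be the residual there of the fit that omits $i$. If $\beta_i>0$, subtracting the two normal equations gives $r_i=(I-H_i)r_i^-$.

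The projected leave-one-out residual has norm $t_i\le\min\{2,\|r_i^-\|\}$. If $h_i\le\frac12$, then $(1-h_i)t_i\le\|r_i\|$, whence $t_i^2\le\|r_i\|^2+8h_i$. This last inequality is trivial if $h_i>\frac12$. By exchangeability and optimality of the full fit, the expected target risk equals
$$\mathbb E\frac1{n+1}\sum_i\beta_it_i^2\le\mathcal R_q(f^*)+\frac{8Bl}{n+1}.\qquad∎$$

## B Construction of Hard Instances

Throughout, $\mathcal Y=[-1,1]$ and the labels lie in $\{-1,1\}$. All instances have $f^*=f_q$, so $\mathcal E(f)=\|f-f_q\|^2_{L^2(q)}$. We draw the instance at random and bound the average performance of an arbitrary rule.

### B.1 Hidden digits

Let $b>0$ and $B\ge2-b$; the latter holds under (1). Put $J=l-1$, fix an integer $K$ and a number $L\ge2$, and let $\gamma=L^{-2K}$. Take $\mathcal X=[-1,1]^l$ with basis $e_0,\dots,e_J$. The models are the coordinate functions.

The hidden parameters are a signal $s\in[-1,1]$ and digits $\sigma_{j,t}$ for $1\le j\le J$ and $1\le t\le K$. The digits are uniform on $[-1,1]$, independent of each other and of $s$. Define
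$$a_{j,t}=\sum_{r=1}^tL^{1-2r}\sigma_{j,r},\qquad x_\circ=\gamma e_0,\qquad x_{j,t}=\gamma L^{2t}(a_{j,t}e_0+e_j).$$
These points lie in $\mathcal X$. We call $j$ the *type* and $t$ the *level* of $x_{j,t}$.

The source gives mass $\frac12$ to $x_\circ$ and mass $\frac1{2JK}$ to each $x_{j,t}$. Set $\beta(x_\circ)=2-b$ and $\beta=b$ elsewhere. Neither $\beta$ nor the models depend on the hidden parameters.

On the support, let the conditional mean of the label be $\langle c^*,x\rangle$, where
$$c^*=\frac s\gamma\Big(e_0-\sum_ja_{j,K}e_j\Big).$$
This mean equals $s$ at $x_\circ$. At $x_{j,t}$ its absolute value is at most $L^{2t}\sum_{r>t}L^{1-2r}\le2/L\le1$. The instance is therefore valid, and
$$\mathcal E(f)\ge\tfrac12\big(f(x_\circ)-s\big)^2.\tag{8}$$

Let $U$ be the event that some source example of some type has a strictly higher level than all other source and target examples of that type. This event is independent of the hidden parameters.

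**Lemma 4.** *The joint law of $s$, $\mathbf 1_U$ and the data of the rule is within total variation distance $2n/(bL)$ of a law with the following properties: $(s,\mathbf 1_U)$ has the same distribution, and given $U$ the data are independent of $s$.*

*Proof.* Replace the source labels outside $x_\circ$ by independent fair signs. This changes the law by at most $n/L$.

Condition on the types and levels of all examples, and suppose that $U$ holds. Choose a source example $x_{j,t}$ that witnesses $U$. It is the only sampled input that depends on $\sigma_{j,t}$. Condition also on all other digits and on the fair signs. None of this conditioning involves $s$.

The target sample and $\tilde g_1,\dots,\tilde g_J$ are now fixed, and
$$n\tilde g_0/\gamma=\text{constant}\pm bL\sigma_{j,t}+(2-b)\Sigma.$$
Here $\Sigma$ is the sum of the source labels at $x_\circ$, which is independent of $\sigma_{j,t}$. The second term is uniform on an interval of length $2bL$, and the third has absolute value at most $2n$. Deleting the third term changes the law by at most $n/(bL)$ and removes all dependence on $s$. ∎

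**Lemma 5.** *With $\kappa=e^{-n/(2l)}$,*
$$\lim_{K\to\infty}\mathbb P(U)\ge(1-\kappa)(1-\pi_{l-1}).$$

*Proof.* Ties between levels have probability at most $(n+m)^2/K$. We may thus compute the limit with continuous uniform levels.

Let $n_j$ and $m_j$ count the source and target examples of type $j$. Given these counts, $U$ fails with probability $\prod_j\phi(n_j,m_j)$, where $\phi(a,a')=a'/(a+a')$ and $\phi(0,0)=1$. This function is nonincreasing in $a$ and nondecreasing in $a'$.

Multinomial counts are negatively associated (Joag-Dev & Proschan, 1983). In particular, for nonnegative functions of distinct counts that are all monotone in the same direction, the expectation of the product is at most the product of the expectations. Applying this to $(n_j)$ and then to $(m_j)$ gives
$$\mathbb P(U^c)\le\big(\mathbb E\phi(n_1,m_1)\big)^J.$$

Let $\theta=n/(n+bm)$. Since $1-bz\ge(1-z)^b$, the probability that a source example has the highest level of type $1$ is
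$$1-\mathbb E\phi(n_1,m_1)=n\int_0^{1/(2J)}(1-z)^{n-1}(1-bz)^m\,dz\ge\theta(1-\kappa).$$
By convexity,
$$\mathbb P(U^c)\le\big((1-\kappa)(1-\theta)+\kappa\big)^J\le(1-\kappa)\pi_{l-1}+\kappa.\qquad∎$$

In the next two proofs we let $L\to\infty$ and then $K\to\infty$. The case $b=0$ follows by letting $b\downarrow0$, since the classes of instances are nested.

**Proof of Theorem 2(b).** Take $s$ uniform on $[-1,1]$. By (8), a regret of at most $\varepsilon$ requires $|\hat f(x_\circ)-s|\le\sqrt{2\varepsilon}$. For data independent of $s$, this has probability at most $\sqrt{2\varepsilon}$. By Lemma 4, the average success probability is at most
$$\mathbb P(U^c)+\sqrt{2\varepsilon}+\frac{2n}{bL}.$$
Apply Lemma 5. ∎

**Proof of Theorem 1(b).** The upper bound follows from part (a) and $\mathcal E(\tilde f)\le4$.

For the lower bound, take $s$ uniform on $\{-1,1\}$. We may assume $\hat f(x_\circ)\in[-1,1]$. For data independent of $s$, we have $\mathbb E(\hat f(x_\circ)-s)^2\ge1$. By (8) and Lemmas 4 and 5,
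$$\mathfrak M\ge\tfrac12(1-\kappa)(1-\pi_{l-1})\ge\frac{1-\kappa}8\min\Big\{1,\frac{ln}{bm}\Big\}.\tag{9}$$
The last step uses $(1+t)^J\ge1+Jt$ with $t=n/(bm)$, and $J\ge l/2$.

The other term follows from a standard missing-mass argument. Let $\mathcal X=\{0,\dots,l\}$, $f_j=\mathbf 1_{\{j\}}$ and $a=\min\{\frac1{2l},\frac B{2n}\}$. Each $j\ge1$ has target mass $a$, source mass $a/B$, and a deterministic label chosen by an independent fair coin. The point $0$ carries the remaining mass and fair random labels. Its density ratio lies in $[\frac12,1]$ and equals $1$ if $B=1$, so the instance is admissible under (1).

Each $j\ge1$ is absent from the source sample with probability at least $\frac12$. Hence
$$\mathfrak M\ge\frac{la}2=\frac14\min\Big\{1,\frac{Bl}n\Big\}.$$
For $n<l$ this already proves the claim. For $n\ge l$, combine it with (9), where $1-\kappa\ge\frac13$. ∎

### B.2 Binary classifiers and confusion matrices

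**Proof of Theorem 3.** Choose $r\ge0$ with $2^r\le n/400<2^{r+1}$, and put $J=l-2r-3$. The assumptions give $J\ge l/2\ge2$.

*The classifiers.* The space $\mathcal X$ consists of *core points* $u_0,v_0,\dots,u_r,v_r,w$ and *rare points* $(j,0),(j,1)$ of types $j=1,\dots,J$. Let $R=\{(j,1):j\le J\}$. Each classifier equals $1$ on one of the following $l$ sets and $-1$ outside it:

- the whole space $\mathcal X$;
- $\{u_0\}\cup R$ and $\{v_0\}\cup R$;
- $\{u_{t-1},v_{t-1},u_t\}$ and $\{u_{t-1},v_{t-1},v_t\}$ for $1\le t\le r$;
- $\{(j,0),(j,1)\}$ for $1\le j\le J$.

Define nonzero integers on the core by
$$\zeta_{u_t}=\zeta_{v_t}=(-2)^t,\qquad\zeta_w=-2\sum_{t=0}^r(-2)^t.$$
Their sum over the core points of a listed set is $1$ for the two sets in the second item, and $0$ for all others. Since $|\zeta_w|\le2^{r+1}$, we have $Z:=\sum_x|\zeta_x|^{1/2}\le9\cdot2^{r/2}$.

*The distribution.* Draw independent fair bits $a_j$. Each point $(j,a_j)$ has mass $\delta=1/\max\{nJ,m\}$ and fair random labels. The remaining mass, at least $1-1/n$, is spread over the core in proportion to $|\zeta_x|^{1/2}$. In particular, $q(u_r)\ge1/10$. The label means $\eta_x$ on the core are independent and uniform on $[-1,1]$.

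On the support, the classifiers span all functions. Indeed, we obtain successively the indicators of the rare points, of $u_0,v_0,\dots,u_r,v_r$, and of $w$. Thus $f^*=f_q$.

*The event.* Let $U$ be the event that:

- the source sample contains exactly two rare examples;
- they have different types, opposite labels and opposite bits;
- neither type occurs in the target sample.

Since $J\delta\le1/n$ and $\delta\le\min\{1/m,1/800\}$,
$$\mathbb P(U)=\frac14\binom n2J(J-1)\delta^2(1-J\delta)^{n-2}(1-2\delta)^m\ge c_1\min\{1,ln/m\}^2$$
for a universal $c_1>0$.

*What the rule sees.* Condition on $U$. Reveal the target sample, the source counts $n_x$ of all core points, and the types and labels of the two rare examples. Let $\omega$ be the bit of the positively labeled rare example, and let $\nu_x$ count the positive labels at the core point $x$.

Given the revealed information, $\omega$ is a fair bit. Independently, $\nu$ is uniform on $Q=\prod_x\{0,\dots,n_x\}$, because a binomial count with a uniform parameter is uniform.

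Exactly one source example lies in $R$, so the number of examples in each listed set is known. The number of positive examples in a listed set equals the sum of $\nu_x+\omega\zeta_x$ over its core points, plus a known quantity. All confusion matrices are therefore functions of the revealed information and of
$$T=\nu+\omega\zeta.$$
We reveal $T$ as well.

*Ambiguity.* Call $T$ ambiguous if both $T$ and $T-\zeta$ lie in $Q$. Given $U$, we have $n_x\sim\operatorname{Bin}(n-2,|\zeta_x|^{1/2}/Z)$. By a union bound and (5), ambiguity fails with conditional probability at most
$$\sum_x\mathbb E\frac{|\zeta_x|}{n_x+1}\le\frac{Z^2}{n-1}\le\frac14.$$

If $T$ is ambiguous, the two values of $\omega$ remain equally likely. Given also $\omega$, the posterior mean of $\eta_x$ is $(2\nu_x-n_x)/(n_x+2)$. At $x=u_r$, the two possible means differ by
$$\frac{2^{r+1}}{n_{u_r}+2}\ge\frac{2^{r+1}}n>\frac1{400}.$$
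The posterior variance of $\eta_{u_r}$ is then at least $800^{-2}$. Every rule consequently has average regret at least
$$\mathbb P(U)\cdot\frac34\cdot\frac1{10}\cdot800^{-2}\ \ge\ c_0\min\{1,ln/m\}^2.\qquad∎$$
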